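# Drift or Speed? Maturities Need Not Be Known; Drifting Speeds Change the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes arrive late, a recent cohort's event rate must be estimated from incomplete labels. Yin et al. (2026) proved that windows weighted by maturity, the share of events seen so far, attain the minimax rate up to a logarithm. Their theorem assumes known maturities and one timing curve for all cohorts. We remove both assumptions: the curve is unknown, and each cohort runs through it at its own unknown, drifting speed. We require a regular curve, comparable cohort rates and a fixed share of cohorts followed past the horizon. For curves with a power-law onset, such as the Weibull, we find the finite-sample minimax rate. It is the known-maturity rate plus a second term of the same form, in which each maturity is divided by the cohort's speed inflation factor. One estimator attains this rate up to an iterated logarithm, knowing neither the curve nor the amount of drift. For log-normal timing it loses a further root-logarithmic factor, which no adaptive estimator can avoid in general. With Weibull timing of shape 1.5, drifting speeds lower the best exponent of the sample size from 2/9 to 2/15.

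## 1 Introduction

A lender who sees more early defaults on this year's loans than on last year's has two explanations. More of the loans may be bad, or the bad ones may be failing sooner. The first changes the eventual default rate and the second does not. Pooling neighbouring cohorts reduces noise, but the neighbours can differ in both respects.

Yin et al. (2026) treat the two difficulties separately. Their Theorem 2 gives a near-minimax adaptive window when the level drifts and the maturities are known. With misstated maturities, their bound keeps a term that does not shrink with the sample (their Corollary 3). Their Theorem 7 considers one cohort and a known curve, and shows that an unknown speed multiplies the asymptotic variance by a factor $I$. This leaves open the best accuracy when level and speed both drift and the curve must be learned from the same snapshot.

Other work covers parts of the problem. Adaptive windows for unknown drift assume final labels (Mazzetto & Upfal, 2023; Han et al., 2024). The chain ladder uses one development pattern for all cohorts (Mack, 1993), and Marais & Grove (2026) adjust it by a one-parameter change of time scale. The closest model is the operational-time model of Lee et al. (2017), who estimate level, speed and curve by kernel smoothing and give asymptotic theory. We know of no minimax result for the youngest cohort when speeds drift.

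**Contributions.**

- **Maturities need not be known** (Section 3). One estimator adapts to the curve and to both kinds of drift, with a matching lower bound for power-law onsets (Theorem 1). It has no error floor, and under equal speeds it recovers the known-maturity rate for these curves.
- **Drifting speeds change the exponent** (Section 4). With Weibull timing, a cohort of maturity $m$ has weight $m$ against drift in level but only $m^3$ against drift in speed (Corollary 2).
- **Adaptation has limits** (Section 5). If drift is measured on the horizon rates alone, every estimator loses a power of the sample size on some drift class (Theorem 3).

## 2 Setup

We use the level-and-speed model of Yin et al. on their mixture-cure scale, with the horizon as the unit of time. There are $N\ge2$ cohorts of $n$ independent units, with ages $0<A_1\le\dots\le A_N$. A unit of cohort $j$ has the event by age $a$ with probability

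$$G_j(a)=p_j\,\frac{F(s_ja)}{F(s_j)},\qquad p/\beta\le p_j\le p,\qquad 1\le s_j\le\bar s,$$

where $\beta,\bar s>1$. The distribution function $F$, the horizon rates $p_j$ and the speeds $s_j$ are unknown. A unit's event age is recorded if it is at most $\min(A_j,\bar s)$; otherwise we learn only that it is not. The target is $p_1$.

Let $f=F'$. The *elasticity* of the curve is $\epsilon(u)=uf(u)/F(u)$, and we call $g(u)=-u\epsilon'(u)/\epsilon(u)$ its *bend*.

**Assumption 1.** $F(0)=0$, and $F$ is twice continuously differentiable with $f>0$ on $(0,\bar s^2]$. For some $K\ge2$:

- (a) $\epsilon(1),g(1)\in[1/K,K]$, and $g(u)\le Kg(u')$ for all $u,u'\in(0,\bar s^2]$ with $u\le2u'$;
- (b) at least $N/K$ cohorts have $A_j\ge\bar s$;
- (c) $pF(\bar s)/F(1)\le1-1/K$.

Part (a) is a quantitative form of decreasing elasticity. It holds for Weibull, gamma, log-logistic, generalised-gamma and log-normal curves (Appendix A.1). Part (b) strengthens the long-reference condition of Yin et al. (Theorem 4) from one cohort to a fixed share. Part (c) gives $G_j(\bar s)\le1-1/K$ for every cohort. Constants $c,C>0$, and those implied by $\asymp$, depend only on $K,\beta,\bar s$. In particular, events may be arbitrarily rare.

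**Drift.** The class $\mathcal P(\delta,\omega)$ consists of the laws with

$$\sup_{a\le1}|G_j(a)-G_{j+1}(a)|\le p\delta,\qquad|\log s_j-\log s_{j+1}|\le\omega\qquad(j<N).$$

For $\omega=0$ this is the drift class of Yin et al., with $\delta$ in units of $p$. The larger class $\mathcal Q(\delta,\omega)$ replaces the first condition by $|p_j-p_{j+1}|\le p\delta$.

**Weights and rates.** Put $t_j=\min(A_j,1)$, $\epsilon_j=\epsilon(t_j)$ and $\eta(u)=1+uf'(u)/f(u)$. Let $V(u)$ be the variance of $\eta(U)$ given $U\le u$, for $U\sim F$. At speed 1, cohort $j$ has maturity and speed inflation factor

$$m_j=\frac{F(t_j)}{F(1)},\qquad I_j=1+\frac{\{\epsilon_j-\epsilon(1)\}^2}{V(t_j)}.$$

Its *speed weight* is $w_j=m_j/I_j$. Fix a confidence parameter $L\ge1$ and let $\nu=np/L$. For a drift $x\ge0$ and weights $v$, define

$$R(x,v)=1\wedge\min_{k\le N}\Big\{x(k-1)+\Big(\nu\sum_{j\le k}v_j\Big)^{-1/2}\Big\},\qquad\Psi(\delta,\omega)=R(\delta,m)+R(\delta\wedge\omega,\,w).$$

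The known-maturity bound of Yin et al., capped at $p$, is $pR(\delta,m)$ up to an absolute constant, with $L=\log(2N/\alpha)$ for error level $\alpha$.

## 3 Adaptive windows do not need known maturities

Can a window rule learn the maturities it needs? We pair each block of young cohorts with an equally long block of the oldest cohorts. We stretch the old block's time axis until the two early curves have the same shape, and complete the young block with the stretched curve. The stretch and the level each get their own window.

**Blocks.** Let $\bar k$ be the smallest index with $\bar k\ge N/2$ and $A_{\bar k}\ge\bar s$. The grid $\mathcal W$ contains $\bar k$ and the powers $1,2,4,\dots$ below it. For $k\in\mathcal W$ put

$$\ell_k=\min(k,N-\bar k+1),\qquad Y_k=\{k,\dots,k+\ell_k-1\},\qquad O_k=\{N-\ell_k+1,\dots,N\}.$$

Then $\ell_k\ge k/K$. Block $Y_k$ is observed at least to age $t_k$, and $O_k$ to age $\bar s$. Let $Z_B(a)$ count the events of block $B$ by age $a$. A count $Z$ has *radius* $16\sqrt{L/Z}$ if $Z\ge256L$, and infinite radius otherwise. A signed sum of logarithms of counts has the sum of their radii.

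**Selection.** We use the rule of Goldenshluger & Lepski (2011) in the form of Han et al. (2024). Given estimates $y_k$ with radii $r_k$, it discards those of infinite radius and returns the $y_k$ that minimises

$$r_k+\max_{i\le k}\big(|y_k-y_i|-r_k-r_i\big)_+ .$$

**Speed step.** Let $\lambda=\log\bar s$. For $\tau\in[-\lambda,\lambda]$ and $z\in[1/2,1]$, put

$$D_k(\tau,z)=\log\frac{Z_{O_k}(ze^\tau t_k)}{Z_{O_k}(e^\tau t_k)}-\log\frac{Z_{Y_k}(zt_k)}{Z_{Y_k}(t_k)}.$$

Call $\tau$ *too small* if, for some $z$, this contrast has finite radius $r$ and lies below $-r$. Call it *too large* if, for some $z$, the contrast has finite radius $r$ and exceeds $r$. Let

$$\tau_k^-=\sup\big(\{-\lambda\}\cup\{\tau\text{ too small}\}\big),\qquad\tau_k^+=\inf\big(\{\lambda\}\cup\{\tau\text{ too large}\}\big).$$

Apply the selection rule to the midpoints $(\tau_k^++\tau_k^-)/2$, with radii $\varrho_k=|\tau_k^+-\tau_k^-|/2$. The result $\hat\tau$ estimates $\log(s_1/s_N)$.

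**Level step.** Apply the selection rule to

$$y_k=\log\frac{Z_{Y_k}(t_k)}{n\ell_k}+\log\frac{Z_{O_k}(e^{\hat\tau})}{Z_{O_k}(e^{\hat\tau}t_k)}.$$

Exponentiate the result and clip it to $[p/\beta,p]$ to obtain $\hat p$. If every window is discarded, set $\hat p=p$. The estimator uses none of $F$, $K$, $\delta$, $\omega$ or the maturities.

**Theorem 1 (Unknown maturities and drifting speeds).** *Under Assumption 1, the following hold for all $n$, $N$ and $\delta,\omega\ge0$.*

*(i) Under every law in $\mathcal P(\delta,\omega)$, with probability at least $1-C\epsilon_1\log(2N)e^{-L}$,*

$$|\hat p-p_1|\le Cp\,\big\{R(\delta,m)+\epsilon_1R(\delta\wedge\omega,\,w)\big\}.$$

*On $\mathcal Q(\delta,\omega)$ the same holds with $\omega$ in place of $\delta\wedge\omega$.*

*(ii) Every estimator $\tilde p$, even one that knows $F$, $\delta$ and $\omega$, has*

$$\sup_{\mathcal P(\delta,\omega)}\mathbb P\big\{|\tilde p-p_1|\ge cp\,\Psi(\delta,\omega)\big\}\ge\tfrac14e^{-L}.$$

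*In words:* the error consists of two trade-offs between bias and noise. Against drift in level, a cohort is worth $m_j$ mature cohorts. Against drift in speed it is worth only $m_j/I_j$.

For Weibull, gamma, log-logistic and generalised-gamma timing, $\epsilon_1$ is at most the onset exponent $\gamma=\epsilon(0+)$, and the two error bounds agree up to constants. At a fixed error level, the different probabilities in (i) and (ii) cost a factor of order $\sqrt{\log\log N}$. Even this factor disappears if the two windows are tuned in advance (Appendix A.3), so $p\Psi$ is the minimax rate. Three cases connect this rate to the results of Yin et al.

1. *Equal speeds.* By Assumption 1(b), $\Psi(\delta,0)\asymp R(\delta,m)$. The known-maturity rate is attained without knowing the maturities, or that the speeds are equal.
2. *Large samples.* Always $\Psi\le2\sqrt{LI_1/(npm_1)}$. The error therefore vanishes as $n\to\infty$, however the speeds differ.
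3. *Unrestricted drift.* For $\delta,\omega\ge1$, $\Psi\asymp1\wedge\sqrt{LI_1/(npm_1)}$. The asymptotic inflation factor also governs the finite-sample minimax rate, even with an unknown curve.

For log-normal timing, $\epsilon_1$ is of order $\sqrt{\log(e/m_1)}$. Section 5 shows that an adaptive estimator cannot avoid this factor in general.

*What was known and what is new.* The model, the rate $R(\delta,m)$ with its lower-bound construction, the factor $I_j$ and the identification of speed through elasticity come from Yin et al., who build on Lee et al. (2017). The doubling grid and its iterated logarithm are as in Mazzetto & Upfal (2023). Estimating a shift by inverting a two-sample test goes back to Hodges & Lehmann (1963). The new parts are the speed term, its lower bound and the estimator. The estimator rests on one observation: whatever the levels in a block, a ratio of its expected counts equals that of a single cohort whose speed lies within the block's range. A small bend therefore amplifies the noise of the speed step, but not its bias.

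## 4 Drifting speeds slow the best rate

How large is the speed term? Consider evenly spaced cohorts whose level can change by a fixed fraction over one horizon.

**Corollary 2 (Rates for a power-law onset).** *Under Assumption 1, let $A_j=j/J$ for an integer $J$, and let $N=\lceil2\bar sJ\rceil$. Let $g(u)$ be of exact order $u^\rho$ near zero, with $\rho>0$, and put $\gamma=\epsilon(0+)$. Suppose $\Lambda=npJ/L$ lies in $[1,J^{\gamma+3}]$. Then, for $0\le\Omega\le1$ and with constants that also depend on $F$,*

$$\Psi\Big(\frac1J,\frac\Omega J\Big)\asymp\Lambda^{-1/(\gamma+3)}+\Big(\frac{\Omega^{\gamma+2\rho+1}}{\Lambda}\Big)^{1/(\gamma+2\rho+3)}.$$

*In words:* $\Lambda$ is proportional to the number of events per horizon, and $\Omega$ bounds the change in log speed per horizon. When $\Omega$ is a positive constant, the exponent falls from $1/(\gamma+3)$ to $1/(\gamma+2\rho+3)$. A Weibull curve has $\rho=\gamma$, so $w_j$ is of order $m_j^3$. At shape 1.5 the two exponents are $2/9$ and $2/15$.

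Both exponents have the form $1/(d+3)$ found by Gaïffas (2005) for Lipschitz regression at a point where the design density vanishes to order $d$. Immaturity contributes $\gamma$ to that order, and drifting speeds add $2\rho$.

## 5 Small changes of level and of speed cannot be told apart

Why does $\mathcal P$ bound the drift of the whole incidence curve, and why does $\epsilon_1$ appear in Theorem 1? One construction answers both questions.

**Theorem 3 (Limits of adaptation).** *Let Assumption 1 hold, and let $\tilde p$ be any estimator, which may know $F$.*

*(i) For every $x\ge0$,*

$$\sup_{\mathcal Q(x,0)\cup\mathcal Q(0,x)}\mathbb P\big\{|\tilde p-p_1|\ge cp\,R(x,w)\big\}\ge\tfrac14e^{-L}.$$

*(ii) If $N=2$ and $\nu w_1\ge1$, there are $\delta,\omega$ such that*

$$\sup_{\mathcal P(\delta,\omega)}\mathbb P\big\{|\tilde p-p_1|\ge cp\,\epsilon_1\Psi(\delta,\omega)\big\}\ge\tfrac14e^{-L}.$$

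Take the setting of Corollary 2 with $x=1/J$. On $\mathcal Q(0,x)$ the horizon rate is constant, and the mature cohorts estimate it with relative error of order $\Lambda^{-1/2}$. On $\mathcal Q(x,0)$ the speed is constant, and Theorem 1 gives $\Lambda^{-1/(\gamma+3)}$. Yet by (i), every estimator has relative error of order at least $\Lambda^{-1/(\gamma+2\rho+3)}$ on one of the two classes.

*In words:* a rule that tracks drift in level at the known-maturity rate must misread some changes of speed. No estimator is therefore minimax up to logarithms on all the classes $\mathcal Q$ at once. Polynomial costs of adapting over non-nested classes were found by Cai & Low (2005) in the white noise model. Part (ii) shows that the factor $\epsilon_1$ is a real price of not knowing the drift.

## 6 Discussion

**Why an unknown curve costs so little.** At young ages, an old block supplies about as many events as the young block paired with it, and its speeds obey the same drift bound. Learning the curve thus adds noise and bias of an order already present. The costly unknown is the speed of the young cohorts, which only their own early events can reveal.

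**Limitations.** First, we need event ages, long-followed cohorts and a bounded ratio $\beta$, none of which the known-maturity theorem needs. Some such conditions are unavoidable, since old cohorts without events say nothing about the curve. Second, cohorts must differ in timing only through speed. Third, the constants are not optimised, and we report no experiments. Finally, two rates with known drift bounds are not settled. For unbounded elasticity our bounds differ by the factor $\epsilon_1$, and on $\mathcal Q(\delta,\omega)$ with $\omega$ much larger than $\delta$ they do not match.

## A Proofs

### A.1 The timing curve

All arguments of $F$ lie in $(0,\bar s^2]$. Write $g_j=g(t_j)$.

*Regularity.* Iterating Assumption 1(a) gives $0<g\le C$, and $g(u)\asymp g(u')$ when $u\asymp u'$. Since $g=-d\log\epsilon/d\log u$, the elasticity is decreasing and $\epsilon(u)\asymp\epsilon(u')$ when $u\asymp u'$. Also $\epsilon_j\ge1/K$ and $\epsilon(1/2)\ge(1+c)\epsilon(1)$. For $t\le1$ it follows that

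$$|\log F(u)-\log F(u')|\le C\epsilon(t)\,|\log(u/u')|\qquad\text{for }u,u'\in[t/(2\bar s),\,\bar s^2t].\tag{1}$$

For $u\le\bar s$,

$$F(u)\epsilon(u)\le C\int_u^{\bar su}F(a)\epsilon(a)\,\frac{da}a\le CF(\bar s^2)\le CF(1).\tag{2}$$

*The speed weights.* Differentiating $\log\epsilon$ gives $\eta=\epsilon-g$. Near zero, either $\epsilon$ is bounded, or $F$ decays faster than every power while $\epsilon(u)\le Cu^{-C}$. In both cases $F\epsilon^2\to0$ and $\eta$ is square integrable near zero. Hence

$$\int_0^u\eta\,dF=F(u)\epsilon(u),\qquad F(u)V(u)=\int_0^u\eta^2dF-F(u)\epsilon(u)^2=\int_0^ug^2dF.\tag{3}$$

For the last equality, both sides vanish at zero and have derivative $f(\eta-\epsilon)^2$. It is a reversed-time form of the identity of Efron & Johnstone (1990).

Now $g\le Kg(u)$ on $(0,u]$ and $g\ge g(u)/K$ on $[u/2,u]$, and $F(u/2)\le(1-c)F(u)$. So $V\asymp g^2$. If $t_j\le1/2$, then $\epsilon_j-\epsilon(1)\asymp\epsilon_j$. If $t_j>1/2$, then $I_j,\epsilon_j,g_j\asymp1$. In either case

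$$I_j\asymp\epsilon_j^2/g_j^2,\qquad w_j\asymp m_jg_j^2/\epsilon_j^2.\tag{4}$$

Thus both $v=m$ and $v=w$ satisfy

$$v_j\le1,\qquad v_j\le Cv_i\ \ (j\le i),\qquad v_j=1\ \ (j\ge\bar k).\tag{5}$$

*Examples.* In all five families $\eta$ is strictly decreasing, so $g(u)=\mathbb E\{\eta(U)\mid U\le u\}-\eta(u)$ is positive and continuous. The Weibull, gamma, log-logistic and generalised-gamma (positive power) curves have the form $u^\gamma H(u^\rho)$, with $H$ analytic at zero and $H(0)>0>H'(0)$. For them $g(u)/u^\rho$ has a positive limit at zero. For the log-normal, the expansion of Mills' ratio gives $g(u)\sim1/\log(1/u)$, with $\epsilon(u)^2$ of order $\log(1/F(u))$. Either behaviour implies Assumption 1(a) for some $K$.

### A.2 Three lemmas

**Lemma 4 (Uniform radii).** *Let $Z(a)$ count how many of finitely many independent event ages are at most $a$, and let $\mu(a)=\mathbb EZ(a)$ be continuous. Let $0<\mu(a_1)\le2^M\mu(a_0)$ for an integer $M\ge1$. With probability at least $1-4Me^{-L}$, the following hold for all $a\in[a_0,a_1]$. The radius of $Z(a)$ bounds $|\log Z(a)-\log\mu(a)|$, and if $\mu(a)\ge512L$, that radius is at most $\sqrt{512L/\mu(a)}$.*

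*Proof.* Fix $b$, and let $X=\sup_{a\le b}|Z(a)-\mu(a)|$ and $0<\xi\le1/2$. Symmetrisation with an independent copy gives $\mathbb Ee^{\xi X}\le\mathbb Ee^{2\xi X'}$, where $X'$ is the largest absolute count after each unit receives an independent random sign. Given the ages, $X'$ is at most the maximal modulus of a simple random walk with $Z(b)$ steps. Lévy's maximal inequality and $\cosh y\le e^{y^2/2}$ then give

$$\mathbb Ee^{\xi X}\le4\,\mathbb Ee^{2\xi^2Z(b)}\le4\exp\{\mu(b)(e^{2\xi^2}-1)\}\le4e^{3\xi^2\mu(b)}.$$

Take $\xi=\frac12\min\{1,\sqrt{L/\mu(b)}\}$. By Markov's inequality, $X\le4\max\{\sqrt{L\mu(b)},L\}$ except with probability $4e^{-L}$.

Cut $[a_0,a_1]$ into at most $M$ pieces on each of which $\mu$ at most doubles, and apply this bound at their right endpoints. Then $|Z-\mu|\le4\max\{\sqrt{2L\mu},L\}$ throughout. Where $\mu<128L$, we have $Z<192L$ and the radius is infinite. Elsewhere $Z\ge\mu/2$, so $|\mu/Z-1|\le8\sqrt{L/Z}$. The first claim follows from $|\log(1+y)|\le2|y|$ for $|y|\le1/2$, and the second from $Z\ge\mu/2$. ∎

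**Lemma 5 (Selection; Han et al., 2024).** *Suppose $|y_k-y|\le r_k+B_k$ for all $k$, with $B_k\ge0$ nondecreasing. Then the selected estimate is within $3\min_k(r_k+B_k)$ of $y$.*

*Proof.* Let $\hat B_k$ be the maximum in the selection criterion, and $\hat k$ the selected index. Then $\hat B_k\le2B_k$, so $r_{\hat k}+\hat B_{\hat k}\le r_k+2B_k$ for every $k$. If $k\le\hat k$, the error is at most $\hat B_{\hat k}+r_{\hat k}+r_k+|y_k-y|\le3r_k+3B_k$. If $k>\hat k$, it is at most $r_{\hat k}+B_k\le r_k+3B_k$. ∎

**Lemma 6 (Windows and profiles).** *Let $v$ be $m$ or $w$, let $x\ge0$, and put $\Delta=R(x,v)$.*

*(a) If $\Delta<1$, some $k\in\mathcal W$ has $x(k-1)+(\nu kv_k)^{-1/2}\le C\Delta$.*

*(b) There are an index $i$ with $\nu iv_i\Delta^2\le C$ and numbers $\phi_j\in[0,\Delta]$ such that $\phi_1=\Delta$, $\phi_j=0$ for $j>i$, and $|\phi_j-\phi_{j+1}|\le4x$.*

*Proof.* (a) Let $k'$ attain the minimum in $R$. Take the smallest $k\in\mathcal W$ with $k\ge\min(k',\bar k)$. Then $k-1\le2(k'-1)$. By (5) and $\bar k\ge N/2$, also $\sum_{j\le k'}v_j\le Ckv_k$.

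(b) Let $k\le N$ be the largest index with $x(k-1)\le\Delta/2$. The definition of $R$ gives $\nu\Delta^2\sum_{j\le k}v_j\le4$.

If $k=N$, take $i=N$ and $\phi_j\equiv\Delta$. Assumption 1(b) gives $Nv_N\le K\sum_jv_j$.

If $k<N$, take $i=\lceil k/2\rceil$ and $\phi_j=\Delta\{1-(j-1)/i\}_+$. Since $xk>\Delta/2$, the steps are at most $4x$. By (5), $iv_i\le C\sum_{j=i}^kv_j$. ∎

We also use that $R(x,v)$ is nondecreasing in $x$ and nonincreasing in $v$, and that $R(ax,v)\le aR(x,v)$ for $a\ge1$.

### A.3 Theorem 1(i)

Put $q_z(u)=\log F(zu)-\log F(u)$ for $z\le1$. Then

$$\frac{dq_z(u)}{d\log u}=\epsilon(zu)-\epsilon(u)=\int_{zu}^u\epsilon(a)g(a)\,\frac{da}a\ge0.\tag{6}$$

*Reduction to $\mathcal Q$.* We have $q_{1/2}(s_j)=\log G_j(1/2)-\log G_j(1)$, and both incidences are at least $cp$. On $\mathcal P(\delta,\omega)$ this quantity therefore moves by at most $C\delta$ between neighbours. For $z=1/2$, the derivative (6) is at least $c$ on $[1,\bar s]$. Hence $\mathcal P(\delta,\omega)\subset\mathcal Q(\delta,\omega\wedge C\delta)$, and it suffices to prove the claim on $\mathcal Q(\delta,\omega)$.

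Let $\Phi=R(\delta,m)+\epsilon_1R(\omega,w)$. Since $|\hat p-p_1|\le p$, we may assume that $\Phi$ is below a small constant.

*Good event.* Write $\mu_B=\mathbb EZ_B$. For each $k\in\mathcal W$, apply Lemma 4 to $Y_k$ on $[t_k/2,t_k]$, and to $O_k$ on $[t_k/(2\bar s),\bar st_k]$ and on $[1/\bar s,\bar s]$. By (1) we can take $M\le C\epsilon_1$. All conclusions hold together except with probability $C\epsilon_1\log(2N)e^{-L}$. The rest of the proof is deterministic on this event, so overlap between blocks and reuse of the data do not matter.

*Pooling.* For a block $B$ and $z\le1$, the ratio $\mu_B(za)/\mu_B(a)$ is a weighted average of the ratios $F(s_jza)/F(s_ja)$ over $j\in B$. By continuity,

$$\log\{\mu_B(za)/\mu_B(a)\}=q_z(sa)\quad\text{for some }s\in[\min_Bs_j,\max_Bs_j].\tag{7}$$

Put $\tau_0=\log(s_1/s_N)$ and $b_k=3\omega(k-1)$. Log speeds in $Y_k$ are within $2b_k/3$ of $\log s_1$, and those in $O_k$ are within $b_k/3$ of $\log s_N$. Let $\bar D_k$ be $D_k$ with counts replaced by their means. By (7),

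$$\bar D_k(\tau,z)=q_z(u')-q_z(u''),\qquad\big|\log(u'/u'')-(\tau-\tau_0)\big|\le b_k,\tag{8}$$

for some $u',u''\in[t_k/\bar s,\bar s^2t_k]$.

*Size of the counts.* For $j\in O_k$ we have $\log s_j+\tau\ge-b_k-|\tau-\tau_0|$, because $s_1\ge1$. Suppose that $\epsilon_k(b_k+|\tau-\tau_0|)\le2$ and $z\ge\max(1/2,e^{-1/\epsilon_k})$. Then (1) and $\ell_k\ge k/K$ give

$$\mu_{Y_k}(zt_k),\ \ \mu_{O_k}(ze^\tau t_k)\ \ge\ c\,npkm_k=cL\,\nu km_k.\tag{9}$$

*The speed intervals cover up to their bias.* If $\tau$ is too small, then $\bar D_k(\tau,z)<0$ for some $z$. By (6) and (8), $\tau<\tau_0+b_k$. Hence $\tau_k^-\le\tau_0+b_k$, and in the same way $\tau_k^+\ge\tau_0-b_k$. Whichever of $\tau_k^\pm$ is larger, their midpoint is within $\varrho_k+b_k$ of $\tau_0$. This holds for every $k\in\mathcal W$.

*The speed intervals are short.* Let $e_k=C_1/(g_k\sqrt{\nu km_k})$ for a large constant $C_1$, and suppose that

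$$\epsilon_k(b_k+e_k)\le1.\tag{10}$$

Take $z=\exp\{-1/(2K\epsilon_k)\}$, which exceeds $1/2$. Then (6) is at least $cg_k$ on $[t_k/\bar s,\bar s^2t_k]$.

Let $\tau=\tau_0-b_k-e_k$. If $\tau\ge-\lambda$, then (8) gives

$$\bar D_k(\tau,z)\le-cg_ke_k=-cC_1(\nu km_k)^{-1/2}.$$

By (10), the bound (9) applies to all four counts, and $\nu km_k\ge C_1^2\epsilon_k^2/g_k^2\ge cC_1^2$. For large $C_1$, Lemma 4 therefore bounds the radius $r$ of $D_k(\tau,z)$ by $C(\nu km_k)^{-1/2}$, with $C$ independent of $C_1$. Enlarging $C_1$ gives $\bar D_k<-2r$, so $\tau$ is too small. Thus $\tau_k^-\ge\tau_0-b_k-e_k$, which is trivial if $\tau<-\lambda$.

The same argument gives $\tau_k^+\le\tau_0+b_k+e_k$. Together with the previous step, this shows that (10) implies $\varrho_k\le b_k+e_k$.

By (4), $e_k\le C(\nu kw_k)^{-1/2}$. Lemma 6(a) supplies a window with $b_k+e_k\le CR(\omega,w)$. It satisfies (10), because $\epsilon_k\le\epsilon_1$ and $\Phi$ is small. Lemma 5 now gives

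$$|\hat\tau-\tau_0|\le CR(\omega,w).\tag{11}$$

*Level.* Let $\chi_k(y)=q_{t_k}(e^y)$. On $[-\lambda,2\lambda]$ we have $0\le\chi_k'\le\epsilon(t_k/\bar s)\le C\epsilon_1$.

The quantity $\mu_{Y_k}(t_k)/(n\ell_k)$ is the average of $p_j\exp\chi_k(\log s_j)$ over $j\in Y_k$, and there $|\log(p_j/p_1)|\le2\beta\delta(k-1)$. By (7),

$$\log\frac{\mu_{O_k}(e^{\hat\tau})}{\mu_{O_k}(e^{\hat\tau}t_k)}=-\chi_k(y)\quad\text{for some }y\text{ with }|y-\log s_1|\le b_k+|\hat\tau-\tau_0|.$$

The radii are valid uniformly in age, and so at the random $\hat\tau$. Hence, with $r_k$ the radius of $y_k$,

$$|y_k-\log p_1|\le r_k+B_k,\qquad B_k=2\beta\delta(k-1)+C\epsilon_1\big(b_k+|\hat\tau-\tau_0|\big).$$

Take the window of Lemma 6(a) for $x=\delta+\epsilon_1\omega$ and $v=m$. Since $w\le m$,

$$R(x,m)\le2R(\delta,m)+2R(\epsilon_1\omega,m)\le C\Phi.$$

With (11), this window has $B_k\le C\Phi$ and $(\nu km_k)^{-1/2}\le C\Phi$. As $\Phi$ is small, (9) applies with $z=1$ and $\tau=\hat\tau$. It also bounds the larger mean $\mu_{O_k}(e^{\hat\tau})$, so $r_k\le C\Phi$ by Lemma 4.

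By Lemma 5, the selected estimate is within $C\Phi$ of $\log p_1$. Clipping does not increase this error, and $|\hat p-p_1|\le p|\log\hat p-\log p_1|$. ∎

If the two windows supplied by Lemma 6(a) are used directly, without selection, the same bound holds. Only these two then enter the good event, so the failure probability is $C\epsilon_1e^{-L}$.

### A.4 Theorems 1(ii) and 3

*Two-point bound.* Consider two laws for one unit, with event sub-densities $h,h'$ on its observed ages. Their masses $\pi,\pi'$ are at most $1-1/K$, so the no-event cell satisfies

$$|\sqrt{1-\pi}-\sqrt{1-\pi'}|\le\sqrt K\,|\sqrt\pi-\sqrt{\pi'}|\le\sqrt K\,\|\sqrt h-\sqrt{h'}\|_2.$$

Take $\Delta$, $i$ and $\phi$ from Lemma 6(b), and let $c_0$ be a small constant. Suppose that two laws $P,P'$ of the snapshot differ only in cohorts $j\le i$, and that in these

$$\|\sqrt h-\sqrt{h'}\|_2^2\le Cc_0^2\,p\,\Delta^2v_i.\tag{12}$$

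Each of the $ni$ affected units then has Hellinger affinity at least $\exp(-Cc_0^2p\Delta^2v_i)$. Affinities multiply, and $npiv_i\Delta^2\le CL$. So $P$ and $P'$ have affinity at least $e^{-L/2}$ when $c_0$ is small.

Le Cam's inequality states that $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$ (Tsybakov, 2009, Lemma 2.3). Thus, under one of the two laws, any estimator errs by at least half the gap between their targets with probability at least $e^{-L}/4$.

*The level term.* Take $v=m$, $x=\delta$, unit speeds and $p_0=p/\beta$. Compare $p_j\equiv p_0$ with $p_j=p_0(1+c_0\phi_j)$. For small $c_0$, both laws lie in $\mathcal P(\delta,0)$. A unit of cohort $j\le i$ has an observed event with probability at most $Cpm_i$, so (12) holds. The gap is $c_0p_0R(\delta,m)$.

*The speed term: two laws.* Take $v=w$ and any $x\ge0$. Put

$$\epsilon_*=\epsilon(t_i\wedge\tfrac12),\qquad\sigma_j=\frac{c_0\phi_j}{\epsilon_*},\qquad\zeta(\sigma)=\int_0^\sigma\{\epsilon_*-\epsilon(e^y)\}\,dy.$$

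For small $c_0$ we have $\sigma_j\in[0,\lambda]$, and there $c\epsilon_*\le\zeta'\le\epsilon_*$. Define

$$P^{\rm speed}:\ \ p_j=p_0,\ \ s_j=e^{\sigma_j};\qquad\qquad P^{\rm level}:\ \ p_j=p_0e^{\zeta(\sigma_j)},\ \ s_j=1.$$

Their targets differ by at least $cc_0pR(x,w)$.

Under $P^{\rm level}$, the rates lie in $[p_0,p_0e^{c_0}]\subset[p/\beta,p]$ and move by at most $4c_0px$ per cohort. Under $P^{\rm speed}$, the log speeds move by at most $4c_0x/\epsilon_*$. By (2), $F(e^\sigma a)/F(e^\sigma)$ is $C$-Lipschitz in $\sigma\in[0,\lambda]$, uniformly in $a\le1$. So for small $c_0$,

$$P^{\rm level}\in\mathcal P(x,0),\qquad P^{\rm speed}\in\mathcal P(x',x')\cap\mathcal Q(0,x'),\qquad x'=\frac{x}{K\epsilon_i}\le x.\tag{13}$$

*The speed term: distance.* Fix $j\le i$ and write $\sigma=\sigma_j$. The path

$$h_y(a)=\frac{p_0e^{\epsilon_*(\sigma-y)}}{F(e^\sigma)}\,e^yf(e^ya),\qquad0\le y\le\sigma,$$

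runs from the sub-density under $P^{\rm level}$ to that under $P^{\rm speed}$. Its score is $\partial_y\log h_y(a)=\eta(e^ya)-\epsilon_*$. The cohort is followed at most to age $a_*=\min(A_i,\bar s)$, and $\epsilon_*\sigma\le1$. By the Cauchy–Schwarz inequality and (3),

$$\begin{aligned}\|\sqrt{h_\sigma}-\sqrt{h_0}\|_2^2&\le\frac\sigma4\int_0^\sigma\!\!\int_0^{a_*}\{\eta(e^ya)-\epsilon_*\}^2h_y(a)\,da\,dy\\&\le Cp\sigma^2\max_{a_*\le u\le e^\sigma a_*}\frac{F(u)}{F(1)}\Big[V(u)+\{\epsilon(u)-\epsilon_*\}^2\Big].\end{aligned}$$

If $t_i\le1/2$, then $a_*=t_i$ and $\epsilon_*=\epsilon_i$. On the range of the maximum, $F(u)\le eF(t_i)$ and $V(u)\le Cg_i^2$, while $|\epsilon(u)-\epsilon_*|\le Cg_i\epsilon_*\sigma\le Cg_i$. By (4) the maximum is at most $C\epsilon_*^2w_i$.

If $t_i>1/2$, the maximum is bounded and $\epsilon_*,w_i\asymp1$, so the same bound holds. Since $\sigma\epsilon_*\le c_0\Delta$, we obtain (12).

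*Theorem 1(ii).* Take $x=\delta\wedge\omega$ in the speed pair. Both pairs then lie in $\mathcal P(\delta,\omega)$, and one of them has a gap of at least $cp\Psi(\delta,\omega)$. ∎

*Theorem 3.* Part (i) follows from the speed pair and (13).

For (ii), take $x=(\nu w_1)^{-1/2}\le1$. Then $R(x,w)=x$, and the construction in Lemma 6(b) has $i=1$. By (13), the two laws lie in $\mathcal P(x,0)$ and $\mathcal P(x/\epsilon_1,x/\epsilon_1)$, and their gap is at least $cpx$. By (4),

$$\nu^{-1/2}\le(\nu m_1)^{-1/2}=x/\sqrt{I_1}\le Cx/\epsilon_1.$$

Since $m_2=w_2=1$, we have

$$\Psi(x,0)\le(\nu m_1)^{-1/2}+\nu^{-1/2},\qquad\Psi(x/\epsilon_1,x/\epsilon_1)\le2\big(x/\epsilon_1+\nu^{-1/2}\big).$$

Both are at most $Cx/\epsilon_1$. The gap is therefore at least $cp\,\epsilon_1\Psi$ for either class. ∎

### A.5 Corollary 2

Integrating $g$ shows that $\gamma$ is finite and $\gamma-\epsilon(u)=O(u^\rho)$. Integrating $\epsilon$ then gives $m_j\asymp t_j^\gamma$, and (4) gives $w_j\asymp t_j^{\gamma+2\rho}$.

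Consider weights of order $t_j^d$ with $d\ge\gamma$, and a drift $X/J$ with $0\le X\le1$. With $a=k/J$, the expression minimised in $R$ is of order

$$X(a-1/J)+(\Lambda a^{d+1})^{-1/2}.$$

This is always at least $c\Lambda^{-1/2}$, which settles $X=0$ on taking $k=J$. For $X>0$, let $a_0=(\Lambda X^2)^{-1/(d+3)}$, so that $Xa_0=(\Lambda a_0^{d+1})^{-1/2}$. The bound on $\Lambda$ gives $a_0\ge1/J$.

If $a\le2a_0$, the second term is at least $cXa_0$. If $a>2a_0$, the first term is at least $Xa_0$. Conversely, $k=\min(J,\lceil Ja_0\rceil)$ gives a value of at most $C(Xa_0+\Lambda^{-1/2})$. Both $Xa_0$ and $\Lambda^{-1/2}$ are at most 1, so the cap in $R$ affects only constants, and

$$R\asymp\Lambda^{-1/2}+(X^{d+1}/\Lambda)^{1/(d+3)}.$$

Adding the cases $(X,d)=(1,\gamma)$ and $(X,d)=(\Omega,\gamma+2\rho)$ proves the claim. ∎
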